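# The inf-sup constant under mixed boundary conditions: optimal traction windows and partition-independent preconditioning for linear poroelasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the locking regime, block preconditioning for linear poroelasticity treats a fully clamped solid differently from one with a traction boundary. We study the passage between the two cases by determining how the inf-sup constant $\beta$ of the divergence, in the strain norm, depends on the traction set. On a Lipschitz domain in two or three dimensions, $\beta^2$ is comparable to $\min(1,\tau)$, where $\tau$ is the energy of one scalar harmonic function. The same holds for Bernardi–Raugel elements on shape-regular meshes that fit the partition. On a $C^3$ domain, $|\Omega|\beta^2=\tau(1+O(\tau^{1/6}))$ as $\tau\to0$, uniformly over measurable partitions, and round windows are asymptotically optimal among traction sets of small prescribed measure. On the disc we prove a sharp isoperimetric inequality: among traction sets of any given length between $0$ and $2\pi$, arcs are the only maximizers of $\beta$. The maximum is computed exactly. Finally, a rank-one correction of the approximate Schur complement gives MINRES and GMRES bounds independent of the boundary partitions, the mesh size and the physical parameters, provided that $\mu/\lambda$ is bounded and the diagonal blocks are inverted exactly.

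**Keywords:** Inf-sup constant, Mixed boundary conditions, Isoperimetric inequality, Poroelasticity, Schur complement preconditioning

**Mathematics Subject Classification (2020):** 65N30, 65F08, 35P15, 49Q10, 74F10

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. The displacement $\mathbf u$ and pressure $p$ of a poroelastic body satisfy

$$
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\mathbf u)+\lambda(\nabla\cdot\mathbf u)\mathbf I\big)+\alpha\nabla p=\mathbf f,\\
\partial_t(\alpha\nabla\cdot\mathbf u+c_0p)-\nabla\cdot(\kappa\nabla p)=s,
\end{cases}
\tag{1}
$$

where $\varepsilon$ is the symmetric gradient, and $\mu,\lambda,\alpha,\kappa>0$ and $c_0\ge0$ are constants. The displacement is prescribed on a measurable set $\Gamma_D\subset\partial\Omega$ with $|\Gamma_D|>0$, and the total traction on $\Gamma_N=\partial\Omega\setminus\Gamma_D$. The pressure is prescribed on $\Gamma_{pD}$, and the fluid flux elsewhere.

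Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the $H^1$ norm. Let $H_D$ consist of the functions in $H^1(\Omega)$ whose trace vanishes almost everywhere on $\Gamma_D$, and let $\mathbf V=H_D^d$. Define

$$
|q|_S=\sup_{0\ne\mathbf v\in\mathbf V}\frac{(q,\nabla\cdot\mathbf v)}{\|\varepsilon(\mathbf v)\|},
\qquad
\beta=\inf_{0\ne q\in L^2(\Omega)}\frac{|q|_S}{\|q\|}.
\tag{2}
$$

Huang and Wang [1] analyze block preconditioners for a Bernardi–Raugel and weak Galerkin discretization of (1) in two scenarios. If $|\Gamma_N|=0$, then $\beta=0$ and they regularize the system. If a traction boundary is present, they use no regularization and bound the convergence in terms of the inf-sup constant of that fixed partition. Since one scenario is a limit of the other, a question arises: *how far from the clamped scenario is a given partition, and where should a given amount of traction boundary be placed to make $\beta$ as large as possible?*

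For mixed boundary conditions, the results we know are lower bounds. Braack and Richter [2] split off the mean pressure and use a bump supported in a boundary ball of radius $r$ inside $\Gamma_N$, which gives a bound of order $r^{d/2}$. Botti and Mascotto [3] obtain right inverses of the divergence with explicit constants by enlarging the domain. Exact values concern the clamped problem with zero-mean pressures; see [4] and the recent result of Liu [5] for regular polygons. Degeneration caused by the shape of the domain is studied in [6, 7]. Optimal boundary partitions have been investigated for scalar eigenvalue problems [8, 9]. Scalar rearrangement does not apply directly to (2), whose extremals solve a Lamé system with an indefinite energy.

Our answer involves the scalar quantity

$$
\tau=\sup_{0\ne\psi\in H_D}\frac{\big(\int_{\partial\Omega}\psi\big)^2}{\|\nabla\psi\|^2},
\tag{3}
$$

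a boundary analogue of torsional rigidity. We show that $\beta^2$ is comparable to $\min(1,\tau)$, with constants independent of the partition. On $C^3$ domains we obtain the exact law $\beta^2\sim\tau/|\Omega|$. It covers every way in which the partition can make $\beta$ small, including fragmentation of $\Gamma_N$ at fixed measure.

On the unit disc the optimization problem has an exact solution. If $|\Gamma_N|=2\theta\in(0,2\pi)$, then

$$
\frac1{\beta^2}\ \ge\ \frac32+\frac1{e^{\pi y}-1},
\qquad\text{where $y>0$ solves}\quad
\cos\theta+y\sin\theta=e^{-(\pi-\theta)y}.
\tag{4}
$$

Equality holds if and only if $\Gamma_N$ is an arc up to a null set.

Several tools in the proofs are classical. The test fields for smooth domains are curved versions of Boussinesq's half-space solution, and the arc is treated by Muskhelishvili's method [10]. To compare a general set with an arc we use the Aleksandrov operator of an inner function [11], together with the dual form of Rogosinski's coefficient inequality [12]. The underlying map onto a strip goes back to Ahlfors and Beurling [13], who studied what is essentially the case $\omega=1$ of the minimization problem (17) below. What makes this approach work for (2) is that it reduces positive and negative frequencies separately and needs no sign condition.

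Section 2 describes the discretization. Sections 3 and 4 analyze $\beta$ on general domains and on the disc. Section 5 treats MINRES and GMRES, Section 6 gives examples, and Section 7 concludes.

## 2. Discretization and preliminary estimates

In all discrete statements, $\Omega$ is a polytope, $\mathcal T_h$ is a conforming shape-regular simplicial mesh, and $\Gamma_D$ and $\Gamma_{pD}$ are unions of closed facets. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$ and the shape regularity. In particular, they do not depend on the partition.

We use the scheme of [1] with time step $\Delta t>0$. The Bernardi–Raugel space $\mathbf V_h\subset\mathbf V$ [14] consists of continuous piecewise linear fields enriched by normal facet bubbles. A discrete pressure $p=\{p^\circ,p^\partial\}$ is constant on each element and each facet and vanishes on $\Gamma_{pD}$. Its weak gradient $\nabla_wp|_K\in RT_0(K)$ is defined by

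$$
(\nabla_wp,\mathbf r)_K=(p^\partial,\mathbf r\cdot\mathbf n)_{\partial K}-(p^\circ,\nabla\cdot\mathbf r)_K
\qquad\forall\,\mathbf r\in RT_0(K).
$$

Let $\mathcal P_0$ be the space of elementwise constants, and identify functions with their coefficient vectors. For $\mathbf v\in\mathbf V_h$ and $q\in\mathcal P_0$, set

$$
\mathbf v^TA_1\mathbf v=\|\varepsilon(\mathbf v)\|^2,\qquad
q^TB\mathbf v=(q,\nabla\cdot\mathbf v),\qquad
q^TMq=\|q\|^2,
$$

$$
p^TDp=c_0\|p^\circ\|^2+\kappa\Delta t\,\|\nabla_wp\|^2,\qquad Rp=p^\circ .
$$

Put $\epsilon=2\mu/\lambda$ and $G=\frac{2\mu}{\alpha^2}D+\epsilon R^TMR$. The matrix $G$ is positive definite, since $p^\circ=0$ and $\nabla_wp=0$ force $p=0$. In the unknowns $\mathbf u_h$, $-\frac{\alpha}{2\mu}p_h$ and $\xi=\frac{\alpha}{2\mu}p_h^\circ-\epsilon^{-1}M^{-1}B\mathbf u_h$, an implicit Euler step has the three-field matrix of [1],

$$
\mathcal A=\begin{bmatrix}A_1&0&-B^T\\0&-G&-\epsilon R^TM\\-B&-\epsilon MR&-\epsilon M\end{bmatrix}.
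\tag{5}
$$

Define $|q|_{S,h}$ and $\beta_h$ by (2), with $\mathbf V_h$ and $\mathcal P_0$ in place of $\mathbf V$ and $L^2(\Omega)$. Then $|q|_{S,h}^2=q^TBA_1^{-1}B^Tq$. We write $\bar q$ for the mean of $q$, and $q_0=q-\bar q$.

**Lemma 2.1.** *There is a linear map $\Pi:\mathbf V\to\mathbf V_h$ that preserves the integral of the divergence on each element and satisfies $\|\nabla\Pi\mathbf v\|\le C\|\nabla\mathbf v\|$. Moreover, there is $\beta_0>0$, depending only on $\Omega$ and the shape regularity, such that*

$$
\beta_0\|q_0\|\le|q|_S\le\sqrt d\,\|q\|\qquad\forall q\in L^2(\Omega).
\tag{6}
$$

*The same bounds hold for $|q|_{S,h}$ on $\mathcal P_0$.*

*Proof.* Take the Scott–Zhang interpolant [15], assigning to each vertex in $\Gamma_D$ a facet contained in $\Gamma_D$. Its local stability and approximation constants do not depend on this assignment. As in [14], add on each facet the multiple of the normal bubble that restores the flux. This multiple is zero on $\Gamma_D$, and a scaled trace inequality gives the bound for $\Pi$.

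The upper bound in (6) follows from $|\nabla\cdot\mathbf v|\le\sqrt d\,|\varepsilon(\mathbf v)|$. The lower bound is the classical inf-sup condition on $H_0^1(\Omega)^d\subset\mathbf V$. Its discrete version follows by using the map $\Pi$ for $\Gamma_D=\partial\Omega$. ∎

Let $\phi\in H_D$ solve

$$
(\nabla\phi,\nabla\psi)=\int_{\partial\Omega}\psi\qquad\forall\psi\in H_D.
\tag{7}
$$

Then $\phi$ is harmonic and $\|\nabla\phi\|^2=\int_{\partial\Omega}\phi=\tau$. Also $\phi\ge0$, because replacing $\phi$ by $|\phi|$ does not increase the energy minimized in (7).

**Lemma 2.2.** *We have $\|\phi\|_1^2\le C\tau(1+\tau)$ and $\tau/(1+\tau)\le C|\Gamma_N|$. There is $\tau_0=\tau_0(\Omega)\in(0,1]$ such that*

$$
\|\mathbf v\|_1\le C\|\varepsilon(\mathbf v)\|\qquad\forall\mathbf v\in\mathbf V,\quad\text{whenever }\tau\le\tau_0.
\tag{8}
$$

*Proof.* The Poincaré inequality $\|\phi\|_1\le C(\|\nabla\phi\|+|\int_{\partial\Omega}\phi|)$ gives the first bound. The second follows from it and $\tau\le C|\Gamma_N|^{1/2}\|\phi\|_1$.

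Korn's second inequality and compactness give $\|\mathbf v\|_1\le C(\|\varepsilon(\mathbf v)\|+\int_{\partial\Omega}|\mathbf v|)$ on $H^1(\Omega)^d$. For $\mathbf v\in\mathbf V$, (3) with $\psi=|\mathbf v|$ gives

$$
\int_{\partial\Omega}|\mathbf v|\le\sqrt\tau\,\|\nabla\mathbf v\|.
\tag{9}
$$

This term can be absorbed when $\tau$ is small. ∎

## 3. Analysis of the inf-sup constant: General domains

We first determine the order of $\beta$ and $\beta_h$, and then the leading constant for smooth domains.

**Proposition 3.1.** *For every partition, $c\min(1,\tau)\le\beta^2\le C\min(1,\tau)$. In the discrete setting, the same bounds hold for $\beta_h^2$.*

*Proof.* By (6), we have $|1|_S\le C$. If $\tau\le\tau_0$, then (8), (9) and the divergence theorem give $|1|_S\le C\sqrt\tau$. Since $|1|_{S,h}\le|1|_S$, the choice $q=1$ proves both upper bounds.

For the lower bounds, assume $\tau>0$. A Lipschitz domain admits a smooth field $\mathbf m$ with $\mathbf m\cdot\mathbf n\ge c$ almost everywhere on $\partial\Omega$. The field $\mathbf v=\phi\mathbf m$ satisfies $(1,\nabla\cdot\mathbf v)\ge c\tau$ and $\|\mathbf v\|_1^2\le C\tau(1+\tau)$. Testing with $\mathbf v$ and $\Pi\mathbf v$ shows that $|1|_S^2$ and $|1|_{S,h}^2$ are at least $c\tau/(1+\tau)$. Splitting off the mean as in [2] and using (6), we obtain

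$$
|\bar q|\,|1|_S\le|q|_S+\sqrt d\,\|q_0\|\le\big(1+\sqrt d/\beta_0\big)|q|_S .
$$

Hence $\|q\|^2=|\Omega|\bar q^2+\|q_0\|^2\le C(1+\tau^{-1})|q|_S^2$. The discrete argument is identical. ∎

The next lemma evaluates $\tau$ geometrically. It is a boundary version of the comparison between torsional rigidity and a distance integral in [16]. Write $\delta(x)=\operatorname{dist}(x,\Gamma_D)$ and $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$.

**Lemma 3.1.** *Let $J=\int_{\Gamma_N}\delta$. Then $\tau\ge cJ$. Suppose also that $\Gamma_D$ is closed and*

$$
|\Gamma_D\cap B(x,r)|\ge c_*r^{d-1}\qquad\forall x\in\Gamma_D,\quad 0<r\le\operatorname{diam}\Omega.
\tag{10}
$$

*Then $\tau\le C_*J$, where $C_*$ depends only on $\Omega$ and $c_*$.*

*Proof.* The function $\psi=(\delta-2\varrho)_+$ belongs to $H_D$, with $|\nabla\psi|\le3$ and $\int_{\partial\Omega}\psi=J$. Suppose $\psi(x)>0$, and let $\hat x$ be a boundary point nearest to $x$. Each $x'\in\partial\Omega\cap B(\hat x,\varrho(x)/2)$ satisfies $|x-x'|\le\frac32\varrho(x)\le3\delta(x')$. Therefore

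$$
\int_{\{x'\in\partial\Omega:\ |x-x'|\le3\delta(x')\}}|x-x'|^{1-d}\,ds(x')\ge c .
$$

Integration in $x$ gives $|\{\psi>0\}|\le CJ$. Thus $\|\nabla\psi\|^2\le CJ$, and $\tau\ge cJ$.

For the converse, Vitali's lemma provides disjoint balls $B_j=B(x_j,\delta(x_j)/2)$, with $x_j\in\Gamma_N$, whose dilates $5B_j$ cover $\Gamma_N$. By (10), $\phi$ vanishes on a fixed fraction of $\partial\Omega\cap5B_j$. The scale-invariant $W^{1,1}$ trace and Poincaré inequalities then give, with $L=L(\Omega)$,

$$
\int_{\partial\Omega\cap5B_j}\phi\le C_*\int_{\Omega\cap LB_j}|\nabla\phi|\le C_*\int_{B_j}\mathcal M\big(|\nabla\phi|1_\Omega\big).
$$

Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^2$. Summation yields $\tau\le C_*(\sum_j|B_j|)^{1/2}\sqrt\tau$. Finally, $|B_j|\le C\int_{\partial\Omega\cap B_j}\delta$, so $\sum_j|B_j|\le CJ$. ∎

For the rest of this section, $\Omega$ is of class $C^3$. Fix $b\in C^3(\overline\Omega)$ with $b=0$ and $\nabla b=\mathbf n$ on $\partial\Omega$.

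**Lemma 3.2.** *If $\tau\le1$, then $b\nabla\phi\in H_0^1(\Omega)^d$ and*

$$
\|\phi\|+\|\phi\|_{L^2(\partial\Omega)}\le C\tau^{2/3},
\qquad
\big|\,\|b\nabla^2\phi\|^2-\tau\big|\le C\tau^{4/3}.
\tag{11}
$$

*Proof.* Since $d\le3$, the trace maps $H^1(\Omega)$ into $L^4(\partial\Omega)$. Hölder's inequality and Lemma 2.2 give

$$
\|\phi\|_{L^2(\partial\Omega)}\le\|\phi\|_{L^1(\partial\Omega)}^{1/3}\|\phi\|_{L^4(\partial\Omega)}^{2/3}\le C\tau^{2/3}.
$$

Let $-\Delta w=1$ with $w=0$ on $\partial\Omega$. Then $|\nabla w|\le C$, and $w\ge c\varrho$ by Hopf's lemma. Testing $\Delta\phi=0$ with $w\phi$ gives

$$
\|\phi\|^2+2\int_\Omega w|\nabla\phi|^2=-\int_{\partial\Omega}\phi^2\,\partial_nw\le C\tau^{4/3}.
\tag{12}
$$

Take cutoffs $\chi_r\in C_c^\infty(\Omega)$ with values in $[0,1]$, equal to one where $\varrho\ge r$, and with $|\nabla^j\chi_r|\le Cr^{-j}$ for $j=1,2$. Since $\Delta|\nabla\phi|^2=2|\nabla^2\phi|^2$,

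$$
\int_\Omega\chi_rb^2|\nabla^2\phi|^2=\frac12\int_\Omega\Delta(\chi_rb^2)\,|\nabla\phi|^2 .
$$

The functions $\Delta(\chi_rb^2)$ are uniformly bounded. Letting $r\to0$, we find

$$
\|b\nabla^2\phi\|^2=\int_\Omega\big(|\nabla b|^2+b\Delta b\big)|\nabla\phi|^2 .
$$

The weight is $1+O(\varrho)$, so (12) proves (11). Since $b\nabla\chi_r$ is uniformly bounded, we also have $\chi_rb\nabla\phi\to b\nabla\phi$ in $H^1$. ∎

**Proposition 3.2.** *Let $\Omega$ be of class $C^3$. There is $\tau_1=\tau_1(\Omega)>0$ such that every partition with $0<\tau\le\tau_1$ satisfies*

$$
\Big|\frac{|\Omega|\,\beta^2}{\tau}-1\Big|\le C\tau^{1/6}.
\tag{13}
$$

*Proof.* For the lower bound on $\beta$, take $\mathbf u=\phi\nabla b-b\nabla\phi$. Its trace is $\phi\mathbf n$, so $\mathbf u\in\mathbf V$. The first derivatives of $\phi$ enter $\nabla\mathbf u$ only through its antisymmetric part. Hence

$$
\varepsilon(\mathbf u)=\phi\nabla^2b-b\nabla^2\phi,\qquad
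\nabla\cdot\mathbf u=\phi\Delta b,\qquad
(1,\nabla\cdot\mathbf u)=\tau .
$$

By (6) and (11), every $q\in L^2(\Omega)$ satisfies

$$
|\bar q|\,\tau\le|q|_S\|\varepsilon(\mathbf u)\|+\|q_0\|\,\|\nabla\cdot\mathbf u\|\le\sqrt\tau\,(1+C\tau^{1/6})\,|q|_S .
$$

It follows that $\|q\|^2\le\big(|\Omega|\tau^{-1}(1+C\tau^{1/6})+\beta_0^{-2}\big)|q|_S^2$, which is the lower bound.

For the upper bound, take $q=1-\nabla b\cdot\nabla\phi$, so that $\|q\|\ge|\Omega|^{1/2}-C\sqrt\tau$. Let $\mathbf v\in\mathbf V$. With summation over repeated indices, (7) for $\psi=\mathbf v\cdot\nabla b$ reads

$$
(1,\nabla\cdot\mathbf v)=\int_\Omega\partial_i\phi\,\partial_jb\,\partial_iv_j+\big(\nabla\phi,(\nabla^2b)\mathbf v\big).
$$

For $\mathbf W\in H_0^1(\Omega)^d$, we have $\int_\Omega\partial_jW_i\,\partial_iv_j=(\nabla\cdot\mathbf W,\nabla\cdot\mathbf v)$. The choice $\mathbf W=b\nabla\phi$ gives

$$
\int_\Omega\partial_i\phi\,\partial_jb\,\partial_iv_j+\big(b\nabla^2\phi,\varepsilon(\mathbf v)\big)=(\nabla b\cdot\nabla\phi,\nabla\cdot\mathbf v).
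$$

Combining the two identities, we get

$$
(q,\nabla\cdot\mathbf v)=-\big(b\nabla^2\phi,\varepsilon(\mathbf v)\big)+\big(\nabla\phi,(\nabla^2b)\mathbf v\big).
$$

After integration by parts, the last term is bounded by $C(\|\phi\|+\|\phi\|_{L^2(\partial\Omega)})\|\mathbf v\|_1$. Now (8) and (11) give $|q|_S\le\sqrt\tau\,(1+C\tau^{1/6})$, and the upper bound follows. ∎

**Proposition 3.3.** *Let $\Omega$ be of class $C^3$, and let $a$ be the radius of the ball in $\mathbb R^{d-1}$ of measure $|\Gamma_N|$. As $a\to0$, uniformly in the shape of $\Gamma_N$,*

$$
\beta^2\le\big(t_d+o(1)\big)\frac{a^d}{|\Omega|},\qquad t_2=\frac\pi2,\quad t_3=\frac43 .
\tag{14}
$$

*Asymptotic equality holds for $\Gamma_N=\partial\Omega\cap B(x_0,r)$ as $r\to0$, for any $x_0\in\partial\Omega$.*

*Proof.* By Lemma 2.2, $\tau\to0$ uniformly. By (13), it suffices to prove the corresponding statements for $\tau$.

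We first record a known half-space inequality. If the trace of $\psi\in H^1(\mathbb R^d_+)$ vanishes outside a set with the measure of a ball of radius $a$, then

$$
\Big(\int_{\mathbb R^{d-1}}\psi\Big)^2\le t_d\,a^d\,\|\nabla\psi\|_{L^2(\mathbb R^d_+)}^2 .
\tag{15}
$$

Indeed, the Dirichlet energy dominates the energy $\|(-\Delta)^{1/4}\psi\|^2$ of the trace, and symmetric decreasing rearrangement does not increase the latter [17, Lemma 7.17]. By Getoor's formula [18], the solution of $(-\Delta)^{1/2}w=1$ in the ball, with $w=0$ outside, is $(a^2-|x|^2)_+^{1/2}$ for $d=2$ and $\frac2\pi(a^2-|x|^2)_+^{1/2}$ for $d=3$. Its integral is $t_da^d$, and the Cauchy–Schwarz inequality gives (15).

The constant in (15) is approached by compactly supported functions whose traces are compactly supported in the ball. To obtain them, approximate $w$ in $H^{1/2}$ and cut off the harmonic extensions. Rescaling these functions and transplanting them to $x_0$ gives $\tau\ge(t_d-o(1))a^d$ for a round window.

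For a general $\Gamma_N$, fix $\eta\in(0,1)$. Choose a cubical grid so fine that $\partial\Omega$ can be flattened by a $(1+\eta)$-bi-Lipschitz chart around any cube of that size that meets it. Let $\chi$ be smooth and periodic on the grid, with $0\le\chi\le1$, with mean at least $1-\eta$, and vanishing near the faces. Averaging over translations shows that the grid can be placed so that $\int_{\partial\Omega}\chi\phi\ge(1-\eta)\tau$.

For each cube $Q$ meeting $\partial\Omega$, apply (15) in a chart to $\chi\phi1_Q$. The radii $a_Q$ corresponding to $|\Gamma_N\cap Q|$ satisfy $\sum a_Q^{d-1}\le a^{d-1}$, and therefore $\sum a_Q^d\le a^d$. Summing and using (11), we obtain

$$
(1-\eta)\tau\le(1+C\eta)(t_da^d)^{1/2}\|\nabla(\chi\phi)\|\le(1+C\eta)(t_da^d)^{1/2}\big(\sqrt\tau+C_\eta\tau^{2/3}\big).
$$

Let $a\to0$ and then $\eta\to0$. ∎

## 4. Analysis of the inf-sup constant: The disc

In this section $\Omega$ is the unit disc, $\mathbb T=\partial\Omega$, and $|\Gamma_N|=2\theta\in(0,2\pi)$. We reduce the computation of $\beta$ to a minimization on $\mathbb T$, solve it for an arc, and compare other sets with the arc.

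Identify a vector field with $v=v_1+iv_2$, so that $2\partial_zv=\nabla\cdot v+i\operatorname{curl}v$. We call $f(e^{it})=e^{-it}v(e^{it})=\sum_{j\in\mathbb Z}f_je^{ijt}$ its *polar trace*. For $\Gamma\subset\mathbb T$ of length $2\theta$, let $X(\Gamma)$ be the space of $f\in H^{1/2}(\mathbb T;\mathbb C)$ that vanish almost everywhere outside $\Gamma$. For $\omega>0$, define

$$
E_\omega(f)=\sum_{j\le-1}(|j|-1)|f_j|^2+\frac1\omega\sum_{j\ge1}(j+1)|f_j|^2,
\tag{16}
$$

$$
\mathcal E_\Gamma(\omega)=\min\{E_\omega(f):\ f\in X(\Gamma),\ f_0=1\}.
\tag{17}
$$

Vanishing on a set of positive measure bounds $f_{-1}$ in terms of the other coefficients. Thus $E_\omega(f)+|f_0|^2$ is equivalent to the squared $H^{1/2}$ norm on $X(\Gamma)$. The minimum is therefore attained whenever the admissible set is nonempty, as it is for $\Gamma=\Gamma_N$ when $\tau>0$. The minimizer satisfies

$$
E_\omega(f,g)=\mathcal E_\Gamma(\omega)\,\overline{g_0}\qquad\forall g\in X(\Gamma).
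\tag{18}
$$

The function $\mathcal E_\Gamma$ is nonincreasing. It is also continuous, being concave in $1/\omega$.

**Lemma 4.1.** *If $\omega\in(0,1)$ and $\mathcal E_{\Gamma_N}(\omega)=2/(1-\omega)$, then*

$$
\frac1{\beta^2}=\frac32+\frac{\omega}{1-\omega}.
\tag{19}
$$

*Proof.* Denote the right side of (19) by $1/\Lambda$, so that $0<\Lambda<2/3$. Let $f$ be the minimizer and $U$ the harmonic extension of $e^{it}f$. Set

$$
F(z)=\sum_{j\ge1}(j+1)f_jz^j,\qquad u=U+\omega^{-1}(1-|z|^2)\,\overline{F(z)/z}.
$$

Since $F$ is holomorphic and square integrable, the second term belongs to $H_0^1$. Thus $u\in\mathbf V$ has polar trace $f$, and $\partial_zu=1+F-\omega^{-1}\overline F$. Using $1-\Lambda^{-1}=-\frac{1+\omega}{2(1-\omega)}$, we find

$$
H:=(1-\Lambda^{-1})\nabla\cdot u+\frac i2\operatorname{curl}u=-\frac{1+\omega}{1-\omega}+\frac{1+\omega}{\omega}F .
$$

Let $v\in\mathbf V$ have polar trace $g$. Pointwise,

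$$
|\varepsilon(v)|^2=(\nabla\cdot v)^2+\tfrac12(\operatorname{curl}v)^2-2\det\nabla v .
$$

Green's formula gives

$$
\int_\Omega\det\nabla v=\pi\sum_{j\in\mathbb Z}(j+1)|g_j|^2,\qquad
\int_\Omega\bar z^{\,j}\,\partial_zv=\pi g_j\quad(j\ge0).
$$

By polarization and (18),

$$
\begin{aligned}
(\varepsilon(u),\varepsilon(v))-\Lambda^{-1}(\nabla\cdot u,\nabla\cdot v)
&=\operatorname{Re}\int_\Omega H\,\overline{2\partial_zv}-2\pi\operatorname{Re}\sum_{j\in\mathbb Z}(j+1)f_j\overline{g_j}\\
&=2\pi\operatorname{Re}\Big(E_\omega(f,g)-\frac{2}{1-\omega}\,\overline{g_0}\Big)=0 .
\end{aligned}
$$

Let $S$ be the self-adjoint operator on $L^2(\Omega)$ with $(Sq,q)=|q|_S^2$. The last identity says that $Sq=\Lambda q$ for $q=\nabla\cdot u$. This function is nonzero because its mean is $2$.

It remains to show that $\Lambda$ is the bottom of the spectrum. We use the classical clamped constant of the disc (see [4]): each $q$ with zero mean equals $\nabla\cdot v$ for some $v\in H_0^1$ with $\|\nabla v\|^2\le2\|q\|^2$. For this field, $\|\varepsilon(v)\|^2=\frac12\|\nabla v\|^2+\frac12\|q\|^2\le\frac32\|q\|^2$. Hence $(Sq,q)\ge\frac23\|q\|^2$ on a subspace of codimension one. The spectral subspace of $S$ for $[0,2/3)$ thus has dimension at most one, and $\beta^2=\Lambda$. ∎

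Let $I=\{e^{it}:|t|\le\theta\}$. The equation for $y$ in (4) has exactly one positive root, since its left side increases from $\cos\theta<1$ to infinity while its right side decreases from $1$. Put $\omega_\theta=e^{-\pi y}$.

**Lemma 4.2.** *We have $\mathcal E_I(\omega_\theta)=2/(1-\omega_\theta)$.*

*Proof.* Write $\omega=\omega_\theta$ and $\nu=(1-iy)/2$. On $\mathbb C\setminus I$, define

$$
\zeta(z)=\frac{z-e^{-i\theta}}{z-e^{i\theta}},\qquad
Y(z)=(z-e^{i\theta})\,\zeta(z)^\nu,\qquad |\arg\zeta+\theta|<\pi .
$$

The disc corresponds to $-\theta-\pi<\arg\zeta<-\theta$, and $Y(z)=z+O(1)$ at infinity. Let $Y_+$ and $Y_-$ be the boundary values on $\mathbb T$ from inside and outside. They agree outside $I$, whereas

$$
Y_+=e^{-2\pi i\nu}Y_-=-\omega Y_-\quad\text{on }I.
$$

At the endpoints of $I$ they vanish, and their derivatives have inverse square root growth. Hence $Y_\pm\in W^{1,3/2}(\mathbb T)\subset H^{1/2}(\mathbb T)$.

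We have $Y(0)=-e^{-\theta y}$ and $Y'(0)/Y(0)=-2\operatorname{Re}(\nu e^{i\theta})$. By the equation for $y$,

$$
Y'(0)=e^{-\theta y}(\cos\theta+y\sin\theta)=\omega .
$$

Write $Y_+=\sum_{n\ge0}a_ne^{int}$ and $Y_-=e^{it}+\sum_{n\le0}b_ne^{int}$, so that $a_1=\omega$. The function $f=e^{-it}(Y_--Y_+)$ belongs to $X(I)$, and

$$
f_0=1-\omega,\qquad f_j=-a_{j+1}\ \ (j\ge1),\qquad f_j=b_{j+1}\ \ (j\le-2).
$$

The function $Z=Y_-+\omega^{-1}Y_+$ vanishes on $I$. Therefore every $g\in X(I)\subset L^3(\mathbb T)$ satisfies

$$
0=\frac1{2\pi i}\int_0^{2\pi}\frac{dZ}{dt}\,\overline{e^{it}g}\,dt
=\sum_{j\in\mathbb Z}(j+1)Z_{j+1}\overline{g_j}
=2\,\overline{g_0}-E_\omega(f,g).
$$

So $f/(1-\omega)$ is the minimizer in (17), and its energy is $2/(1-\omega)$. ∎

The next lemma takes the place of symmetric rearrangement.

**Lemma 4.3.** *Let $\Gamma\subset\mathbb T$ be measurable with length $2\theta$. There is a linear map $f\mapsto f^\#$ from $X(\Gamma)$ to $X(I)$ such that*

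$$
f^\#_0=f_0,\qquad E_\omega(f^\#)\le E_\omega(f)\quad\forall\omega>0 .
$$

*If equality holds for some $f\ne0$ and some $\omega$, then $\Gamma$ is an arc up to a null set.*

*Proof.* The function

$$
W_\Gamma(z)=\frac1{2\pi}\int_\Gamma\frac{e^{it}+z}{e^{it}-z}\,dt
$$

maps the disc into the strip $0<\operatorname{Re}W<1$, with $W_\Gamma(0)=\theta/\pi$. Almost everywhere on $\mathbb T$ it has a finite radial limit with real part $1_\Gamma$. For the arc, $W_I=(i\log\zeta-\theta)/\pi$ is a conformal map onto the strip. It extends to a homeomorphism from $\overline\Omega\setminus\{e^{\pm i\theta}\}$ onto the closed strip.

Consequently $\Theta=W_I^{-1}\circ W_\Gamma$ is a holomorphic self-map of the disc with $\Theta(0)=0$. Almost everywhere on $\mathbb T$,

$$
|\Theta|=1,\qquad \Theta(e^{it})\in I\iff e^{it}\in\Gamma .
\tag{20}
$$

Use the normalized inner product $\langle\cdot,\cdot\rangle$ of $L^2(\mathbb T)$. The powers $\Theta^j$, $j\in\mathbb Z$, are orthonormal by the mean value property. Equivalently, $\Theta$ preserves arc length measure (Löwner's lemma), and $g\mapsto g\circ\Theta$ is an isometry. Let $f\mapsto f^\#$ be its adjoint:

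$$
\langle f^\#,g\rangle=\langle f,g\circ\Theta\rangle,\qquad f_j^\#=\langle f,\Theta^j\rangle .
$$

Then $f_0^\#=f_0$. If $f\in X(\Gamma)$ and $g$ vanishes on $I$, (20) gives $\langle f^\#,g\rangle=0$. So $f^\#$ vanishes outside $I$.

For $n\ge1$, put $T_n^\pm(f)=\sum_{j\ge n}|f_{\pm j}|^2$. Since $\Theta(0)=0$, each $\Theta^j$ with $j\ge n$ contains only frequencies at least $n$. Bessel's inequality gives $T_n^+(f^\#)\le T_n^+(f)$, and conjugation gives $T_n^-(f^\#)\le T_n^-(f)$. The energy inequality, and with it $f^\#\in H^{1/2}$, follows from

$$
E_\omega=\sum_{n\ge2}T_n^-+\frac1\omega\Big(T_1^++\sum_{n\ge1}T_n^+\Big).
$$

If the energies are equal, then Bessel's inequality is an equality for every $n\ge1$. This means that

$$
\sum_{j\ge n}f_je^{ijt}=\sum_{j\ge n}f_j^\#\,\Theta^j\qquad\forall n\ge1 .
$$

Subtracting consecutive identities gives $f_ne^{int}=f_n^\#\Theta^n$. Some $f_n$ with $n\ge1$ is nonzero. Otherwise $\bar f$ would be a nonzero function in the Hardy space $H^2$ that vanishes on a set of positive measure, which is impossible. Hence $\Theta^n$ is a constant multiple of $z^n$, and $\Theta$ is a rotation. By (20), $\Gamma$ is an arc up to a null set. ∎

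**Proposition 4.1.** *Let $\Omega$ be the unit disc, let $\Gamma_N$ be measurable with length $2\theta\in(0,2\pi)$, and let $y$ be as in (4). Then*

$$
\frac{2\tau}{2\pi+3\tau}\ \le\ \beta^2\ \le\ \Big(\frac32+\frac1{e^{\pi y}-1}\Big)^{-1}.
\tag{21}
$$

*Equality holds on the right if and only if $\Gamma_N$ is an arc up to a null set.*

*Proof.* If $\tau=0$, then $\beta=0$ by Proposition 3.1, and $\Gamma_N$ is not an arc. Assume $\tau>0$. By Lemmas 4.2 and 4.3,

$$
\mathcal E_{\Gamma_N}(\omega_\theta)\ge\mathcal E_I(\omega_\theta)=\frac2{1-\omega_\theta},
$$

with equality exactly for arcs. The function $\mathcal E_{\Gamma_N}(\omega)-2/(1-\omega)$ is continuous and strictly decreasing on $(0,1)$, and tends to $-\infty$ as $\omega\to1$. It therefore has a unique zero $\omega\in[\omega_\theta,1)$, and $\omega=\omega_\theta$ exactly for arcs. Lemma 4.1 gives the upper bound and its equality case.

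For the lower bound, use $f=2\pi\phi|_{\mathbb T}/\tau$ in (17). It is real, with $f_0=1$ and $\sum_j|j||f_j|^2=2\pi/\tau$. Since $|f_{-j}|=|f_j|$ and $\omega<1$,

$$
\frac2{1-\omega}\le E_\omega(f)\le\frac1\omega\sum_{j\ge1}2j|f_j|^2=\frac{2\pi}{\omega\tau}.
$$

By (19), $\beta^{-2}\le\frac32+\frac\pi\tau$. ∎

## 5. Convergence analysis of MINRES and GMRES: Arbitrary partitions

We return to (5). Assume $0<\epsilon\le\epsilon_0$, and that at least one of $|\Gamma_N|$, $|\Gamma_{pD}|$ and $c_0$ is positive; otherwise $\mathcal A$ is singular. We use the same symbol for a symmetric matrix and its quadratic form. The Schur complement of (5) is

$$
\Sigma(p,\xi)=\frac{2\mu}{\alpha^2}\,p^TDp+\epsilon\|p^\circ+\xi\|^2+|\xi|_{S,h}^2 .
$$

For mixed boundary conditions, [1] approximates it by $\Sigma_0=\operatorname{diag}(G,M)$. Let $\mathbf 1\in\mathcal P_0$ be the constant one. Testing with $(0,\mathbf 1)$ and using the proof of Proposition 3.1 gives

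$$
\lambda_{\min}(\Sigma_0^{-1}\Sigma)\le\epsilon+C\tau .
\tag{22}
$$

So $\Sigma_0$ is not uniform in the partition. Following the idea of a coarse correction for constants [19], and the separate treatment of the mean pressure in [20] and [1], we set

$$
\hat\Sigma^{-1}=\Sigma_0^{-1}+\frac{\mathbf w\mathbf w^T}{\Sigma(\mathbf w)},
\qquad
\mathbf w=\begin{bmatrix}-\epsilon G^{-1}R^TM\mathbf 1\\ \mathbf 1\end{bmatrix}.
\tag{23}
$$

The setup costs one solve with $G$ and one with $A_1$, and there is no parameter to choose. The denominator is positive. Indeed, $\Sigma(\mathbf w)=0$ would force the first component of $\mathbf w$ to equal $-1$ on all elements and facets, and then $c_0=|\Gamma_{pD}|=|\Gamma_N|=0$.

**Lemma 5.1.** *The eigenvalues of $\hat\Sigma^{-1}\Sigma$ lie in $[\gamma_1,\gamma_2]$, where*

$$
\gamma_1^{-1}=\beta_0^{-2}+\big(1+\sqrt{d+\epsilon_0}/\beta_0\big)^2,\qquad \gamma_2=2+d+\epsilon_0 .
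$$

*Proof.* For $\mathbf x=(p,\xi)$, the Sherman–Morrison formula gives

$$
\hat\Sigma(\mathbf x)=\min_{t\in\mathbb R}\big\{\Sigma_0(\mathbf x-t\mathbf w)+t^2\Sigma(\mathbf w)\big\}.
$$

Write $\mathbf x=(p',0)+(0,\xi')+t\mathbf w$. We have $\Sigma(p',0)=p'^TGp'$ and $\Sigma(0,\xi')\le(d+\epsilon_0)\|\xi'\|^2$. The triangle and Cauchy–Schwarz inequalities yield $\Sigma(\mathbf x)\le\gamma_2\hat\Sigma(\mathbf x)$.

Conversely, choose $t=\bar\xi$, so that $\xi'=\xi_0$. By construction, $\mathbf w$ is $\Sigma$-orthogonal to every $(p',0)$. Hence

$$
\hat\Sigma(\mathbf x)\le\Sigma(p,\bar\xi\mathbf 1)+\|\xi_0\|^2
\le\big(\Sigma(\mathbf x)^{1/2}+\sqrt{d+\epsilon_0}\,\|\xi_0\|\big)^2+\|\xi_0\|^2 .
$$

Lemma 2.1 gives $\beta_0^2\|\xi_0\|^2\le\Sigma(\mathbf x)$, which completes the proof. ∎

With $\mathcal B=\begin{bmatrix}0\\B\end{bmatrix}$, define the block preconditioners

$$
\mathcal P_d=\begin{bmatrix}A_1&0\\0&\hat\Sigma\end{bmatrix},\qquad
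\mathcal P_t=\begin{bmatrix}A_1&0\\-\mathcal B&-\hat\Sigma\end{bmatrix}.
$$

We assume that they are applied exactly. The remaining argument is standard; compare [1, 21].

**Proposition 5.1.** *Under the assumptions of this section, let $\varphi=(1+\sqrt5)/2$ and $\mathcal K=\varphi^2\gamma_2/\gamma_1$. The residuals of MINRES with $\mathcal P_d$ satisfy*

$$
\|\mathbf r_{2k}\|_{\mathcal P_d^{-1}}\le2\Big(\frac{\mathcal K-1}{\mathcal K+1}\Big)^k\|\mathbf r_0\|_{\mathcal P_d^{-1}} .
$$

*The residuals of unrestarted GMRES for $\mathcal P_t^{-1}\mathcal A$, in the $\mathcal P_d$ inner product, satisfy*

$$
\|\mathbf r_k\|_{\mathcal P_d}\le2\big(\gamma_2+\sqrt{\gamma_2}\big)\Big(\frac{\sqrt{\gamma_2}-\sqrt{\gamma_1}}{\sqrt{\gamma_2}+\sqrt{\gamma_1}}\Big)^{k-1}\|\mathbf r_0\|_{\mathcal P_d}.
$$

*Both bounds depend only on $\Omega$, the shape regularity and $\epsilon_0$.*

*Proof.* Let $t\ne1$ be an eigenvalue of $\operatorname{diag}(A_1,\Sigma)^{-1}\mathcal A$, with eigenvector $(\mathbf u,\mathbf x)$. Eliminating $\mathbf u$ gives

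$$
t^2-rt-1=0,\qquad r=\frac{\mathbf x^T\mathcal BA_1^{-1}\mathcal B^T\mathbf x}{\Sigma(\mathbf x)}\in[0,1].
$$

Thus all eigenvalues have modulus in $[1/\varphi,\varphi]$. By Lemma 5.1 and the min-max principle, those of $\mathcal P_d^{-1}\mathcal A$ have modulus in $[\gamma_1/\varphi,\gamma_2\varphi]$. A Chebyshev polynomial in $t^2$ gives the first bound.

For the second, put $\mathcal H=\hat\Sigma^{-1}\Sigma$ and $\mathcal T=\mathcal P_t^{-1}\mathcal A$. For any polynomial $P$,

$$
\mathcal T=\begin{bmatrix}\mathbf I&-A_1^{-1}\mathcal B^T\\0&\mathcal H\end{bmatrix},\qquad
(\mathbf I-\mathcal T)P(\mathcal T)=\begin{bmatrix}0&A_1^{-1}\mathcal B^TP(\mathcal H)\\0&(\mathbf I-\mathcal H)P(\mathcal H)\end{bmatrix}.
$$

The matrix $\mathcal H$ is self-adjoint in the $\hat\Sigma$ inner product, and $\|A_1^{-1}\mathcal B^T\mathbf x\|_{A_1}^2\le\gamma_2\hat\Sigma(\mathbf x)$. The $\mathcal P_d$ norm of the last matrix is therefore at most $(\gamma_2+\sqrt{\gamma_2})\max_{[\gamma_1,\gamma_2]}|P|$. Take $P$ to be the shifted Chebyshev polynomial of degree $k-1$ with $P(0)=1$. ∎

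## 6. Examples

The examples below follow from the preceding results; we report no finite element computations.

### 6.1. Half of the circle

Let $\Omega$ be the unit disc and $|\Gamma_N|=\pi$. For a semicircle, (4) becomes $y=e^{-\pi y/2}$. This gives $y\approx0.4745$ and the optimal value $\beta^2\approx0.558$.

If $\Gamma_D$ is a finite union of closed arcs, let $\mathcal G$ be the Green function of $\mathbb C\setminus\Gamma_D$ with pole at infinity. For distinct $z,z'\in\mathbb T$ we have $\partial_n\log|z-z'|=\frac12$. The representation of $\mathcal G$ by the equilibrium measure then gives $\partial_n\mathcal G=\frac12$ on $\Gamma_N$. Hence $\phi=2\mathcal G$ and

$$
\tau=4\pi\mathcal G(0)=4\pi\log\frac1{\operatorname{cap}\Gamma_D},
$$

where $\operatorname{cap}$ is logarithmic capacity. For $n$ equal, equally spaced arcs of total length $\pi$, the capacity is $2^{-1/(2n)}$ [22, Section 5.2]. Proposition 3.2 gives

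$$
\beta^2=\frac{2\log2}{n}\big(1+O(n^{-1/6})\big).
$$

So the measure of $\Gamma_N$ alone yields no lower bound for $\beta$.

### 6.2. A small window in three dimensions

A round window of radius $a$ on a $C^3$ body has $\beta^2\sim4a^3/(3|\Omega|)$. This shows that the order $a^{3/2}$ for $\beta$ found in [2] is sharp, and identifies the constant in the strain norm. The factor $4a^3/3$ is Sampson's flux through a circular orifice [23], for viscosity $1/2$ and a unit pressure drop on each side.

### 6.3. Alternating boundary edges

On a quasi-uniform mesh of a polygon, clamp every second boundary edge. Condition (10) holds uniformly in the mesh size $h$, and $J$ is comparable to $h$. Thus $\beta_h^2$ is comparable to $h$, although a fixed fraction of the boundary carries a traction condition. By (22), the uncorrected preconditioned Schur complement has an eigenvalue of size $O(h+\epsilon)$. The bounds of Proposition 5.1 are unaffected.

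## 7. Conclusions

The scalar energy $\tau$ measures how far a mixed problem is from the clamped one. It determines the order of the continuous and Bernardi–Raugel inf-sup constants, and the leading term of the continuous constant on $C^3$ domains as $\tau\to0$. On these domains, round windows are asymptotically optimal among small traction sets. On the disc, arcs are the unique optimizers at every length, and their constant is given by (4). For the discrete poroelasticity system with bounded $\mu/\lambda$, one rank-one correction covers both scenarios of [1] and all mesh-fitted partitions between them.

The symmetrization in Lemma 4.3 is specific to the plane. We have not determined whether spherical caps of every area are optimal for the three-dimensional ball.

## References

[1] W. Huang and Z. Wang, Parameter-free inexact block Schur complement preconditioning for linear poroelasticity under a hybrid Bernardi-Raugel and weak Galerkin finite element discretization, arXiv:2512.20844, 2025.

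[2] M. Braack and T. Richter, Inf-sup condition for Stokes with outflow condition, arXiv:2502.02146, 2025.

[3] M. Botti and L. Mascotto, Sobolev–Poincaré inequalities for piecewise $W^{1,p}$ functions over general polytopic meshes, arXiv:2504.03449, 2025.

[4] M. Costabel, M. Crouzeix, M. Dauge, and Y. Lafranche, The inf-sup constant for the divergence on corner domains, *Numer. Methods Partial Differential Equations* 31 (2015).

[5] X. Liu, The inf-sup constant of the divergence on regular polygons, arXiv:2612.03840, 2026.

[6] E. Sande, T. Koch, M. Kuchta, and K.-A. Mardal, On a robust inf-sup condition for the Stokes problem in slender domains – with application to preconditioning, arXiv:2510.24590, 2025.

[7] Q. Xin, S. Gong, and J. Xu, Sharp inf-sup estimate for the Stokes equation in tight domains with periodic pillars and some numerical implications, arXiv:2604.12643, 2026.

[8] J. Denzler, Windows of given area with minimal heat diffusion, *Trans. Amer. Math. Soc.* 351 (1999).

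[9] *Extremal Steklov–Neumann boundary partitions of the disk*, arXiv:2612.11040, 2026.

[10] N. I. Muskhelishvili, *Some Basic Problems of the Mathematical Theory of Elasticity*, Noordhoff, 1953.

[11] J. A. Cima, A. L. Matheson, and W. T. Ross, *The Cauchy Transform*, AMS, 2006.

[12] W. Rogosinski, On the coefficients of subordinate functions, *Proc. London Math. Soc.* 48 (1943).

[13] L. Ahlfors and A. Beurling, Conformal invariants and function-theoretic null-sets, *Acta Math.* 83 (1950).

[14] C. Bernardi and G. Raugel, Analysis of some finite elements for the Stokes problem, *Math. Comp.* 44 (1985).

[15] L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.* 54 (1990).

[16] R. Bañuelos, M. van den Berg, and T. Carroll, Torsional rigidity and expected lifetime of Brownian motion, *J. London Math. Soc.* 66 (2002).

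[17] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., AMS, 2001.

[18] R. K. Getoor, First passage times for symmetric stable processes in space, *Trans. Amer. Math. Soc.* 101 (1961).

[19] R. A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, *SIAM J. Numer. Anal.* 24 (1987).

[20] J. J. Lee, K.-A. Mardal, and R. Winther, Parameter-robust discretization and preconditioning of Biot's consolidation model, *SIAM J. Sci. Comput.* 39 (2017).

[21] H. Elman, D. Silvester, and A. Wathen, *Finite Elements and Fast Iterative Solvers*, 2nd ed., Oxford University Press, 2014.

[22] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[23] R. A. Sampson, On Stokes's current function, *Philos. Trans. Roy. Soc. London A* 182 (1891).
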